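# Scalar Skip Connections Can Asymptotically Halve the Log-Condition Number of Wide Gaussian Residual Networks, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarnowski et al. found that the Jacobian spectrum of a wide and deep residual network depends on one number, the effective cumulant $c$. For large $c$ its condition number is $e^{c+O(\ln c)}$. We determine how far this can be improved by changing the skip connections. We consider all networks with independent Gaussian weights, Lipschitz activation functions and fixed scalar skip coefficients between arbitrary layers, at any finite depth. The smallest condition number of the infinite-width spectrum at a given large $c$ is $\exp\big(c/2+\sqrt{2c}+O(\ln c)\big)$. For every non-constant Lipschitz activation function, this value is reached by adding skip connections that decay like the inverse of their length. The matching lower bound follows from a new inequality between positive and negative spectral moments. Two residual streams already reduce the exponent from $1$ to any number above $(\sqrt5-1)/2$.

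## I. Introduction

A network has dynamical isometry when the singular values of its input-output Jacobian stay close to one [1, 2]. Tarnowski, Warchoł, Jastrzębski, Tabor and Nowak [3] showed that in wide and deep residual networks (ResNets) the squared singular values follow a universal law with one parameter $c$. The edges of this law, computed in their Appendix A, give the condition number

$$\kappa_{\rm Res}(c)=\Big(1+c+\sqrt{c(2+c)}\Big)e^{\sqrt{c(2+c)}} .\tag{1}$$

The number $e^{-c}$ is the fraction of the squared Frobenius norm of the Jacobian carried by the path that bypasses every layer. A ResNet is therefore well conditioned to the extent that its layers do little, and (1) is the rate of exchange.

By universality, another activation function cannot improve this rate. We ask whether another pattern of skip connections can, and by how much.

### A. Related work

The law behind (1) was also obtained, in less generality, in [4]. Rigorous versions of the freeness used in such calculations appear in [5]. Everett [6] studies the conflict between keeping the Jacobian close to full rank and sending gradients through the layers.

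Richer skip connections are used in DenseFormer [7] and in hyper-connections [8, 9]. Zhang et al. [10] show that the layout of the shortcuts affects convergence rates in linear networks. The closest spectral study is that of Sengupta, Wang and Brunswic [11], who extend [3] to several streams with prescribed mixing matrices and recommend orthogonal ones. To our knowledge, no earlier work improves the exponent in (1) for independent Gaussian weights, or gives a matching bound over all skip patterns.

Several of our tools have precedents. Norms of polynomials in circular operators were related to their coefficients in [12, 13]. Miyagawa [14] describes the spectra of such polynomials through $L^2$ conditions, which is close to our Lemma 2. Lemma 4 adapts the idea behind Lehner's norm formula [15], and Section V C uses De Giorgi's iteration over level sets [16].

### B. Our results

All results concern the infinite-width spectrum of networks with independent Gaussian weights and fixed scalar skip coefficients. Theorem 1 shows that the optimal condition number at large $c$ is

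$$\exp\Big(\frac c2+\sqrt{2c}+O(\ln c)\Big)$$

for every non-constant Lipschitz activation function. Equivalently, at a large condition number $\kappa$, the share of the bypassing path can be reduced from the ResNet value $\kappa^{-1+o(1)}$ to $\kappa^{-2+o(1)}$, and no further. Every exponent above $1/2$ is reached at depth $O(c)$.

We also give explicit exponents reached with a fixed number of streams. For linear activation, we show that (1) can be strictly improved at every $c>0$.

### C. Structure of the paper

Section II defines the model and states the theorem. Section III collects the spectral tools. Section IV gives the construction and Section V the lower bound. Section VI treats hyper-connections, and Section VII discusses the limits of the results. The appendices contain the auxiliary proofs and the improvement at fixed $c$.

## II. The model

A network of depth $L$ and width $N$ maps the input $\boldsymbol y^0$ to the output $\boldsymbol z^{L+1}$ by

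$$\boldsymbol z^l=\sum_{k=0}^{l-1}a_{lk}\boldsymbol y^k,\qquad \boldsymbol y^l=\phi_l(\boldsymbol W^l\boldsymbol z^l+\boldsymbol b^l).\tag{2}$$

We make the following assumptions.

- The skip coefficients $a_{lk}$ are real numbers independent of $N$, normalized by $a_{L+1,0}=1$.
- All weights and biases are independent centered Gaussians, with variances $\sigma_l^2/N$ and $\sigma_{b,l}^2$.
- Each $\phi_l$ is Lipschitz and non-constant.
- The input is deterministic. Its empirical mean converges, and its mean square converges to a positive number.
- The limiting pre-activation variances $q^l$ are positive.

The ResNet of [3] has $a_{lk}=1$ and $\sigma_l^2=\sigma_W^2/L$. The class also contains multilayer branches, parallel branches and hyper-connections with input-independent coefficients.

Let $\xi_1,\dots,\xi_L$ be independent standard Gaussians, and put

$$\chi_l=\mathbb E\,\phi_l'(\sqrt{q^l}\xi_l)^2,\qquad D_l=\phi_l'(\sqrt{q^l}\xi_l)/\sqrt{\chi_l}.$$

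The *wiring* $M$ has rows $1,\dots,L+1$ and columns $0,\dots,L$. Its entries are $M_{i0}=a_{i0}$, $M_{ij}=a_{ij}\sigma_j\sqrt{\chi_j}$ for $1\le j<i$, and zero otherwise.

To describe the wide limit, let $\mathcal L=L^2(\xi_1,\dots,\xi_L)$, let $e_j,f_j$ be an orthonormal basis of $\mathbb C^{2L}$, and set

$$\mathcal F=\bigoplus_{k\ge0}\mathcal L\otimes(\mathbb C^{2L}\otimes\mathcal L)^{\otimes k}.$$

Bounded functions of $\xi$ act on the first factor. Define $E_j\eta=1\otimes e_j\otimes\eta$ and $F_j\eta=1\otimes f_j\otimes\eta$. The operators $w_j=E_j+F_j^*$ are the standard model of a circular family free from the functions of $\xi$. The vector $\Omega=1\in\mathcal L$ defines a faithful trace $\tau$ on the algebra they generate [17]. Put

$$X_j=D_jw_j,\qquad Z_i=M_{i0}+\sum_{1\le j<i}M_{ij}X_jZ_j,\qquad J=Z_{L+1}.$$

**Lemma 1.** *As $N\to\infty$, the empirical law of the squared singular values of $\partial\boldsymbol z^{L+1}/\partial\boldsymbol y^0$ converges weakly in probability to the law of $J^*J$.*

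The proof is in Appendix A. As in [3], we measure conditioning by the edges of the limiting law. Thus $\kappa=\|J\|\,\|J^{-1}\|$, with $\kappa=\infty$ if $J$ is not invertible.

### A. Relevance of the effective cumulant

Write $m_k=\tau((J^*J)^k)$. We define the effective cumulant of a general network as

$$c=\ln m_1 .$$

For the ResNet, $m_1=\prod_l(1+\sigma_W^2\chi_l/L)$, so in the deep limit this is the parameter of [3]. Since $\tau(J)=1$, the number $e^{-c}$ is the squared cosine of the angle between $J$ and the identity. Networks with equal $c$ have therefore moved equally far from the identity.

**Theorem 1.** *There are absolute constants $C$ and $c_0$ with the following properties.*

*(a) Every network (2) with effective cumulant $c$ satisfies $\ln\kappa\ge\max\{c/2,\sqrt{2c}\}$. If $c\ge c_0$, then*

$$\ln\kappa\ge \frac c2+\sqrt{2c}-C\ln c .$$

*(b) Let $\phi$ be non-constant and Lipschitz, and put $\Lambda=\|\phi'\|_\infty/(\mathbb E\phi'(\xi_1)^2)^{1/2}$. Let $c\ge8$ and $5\le\ell\le c$. There is a network (2) with activation $\phi$, effective cumulant $c$ and depth at most $Cce^{\ell}$ such that*

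$$\ln\kappa\le\frac c2+\frac{c}{2(\ell-3)}+\ell+2\ln\Lambda+C\ln c .$$

The choice $\ell=3+\sqrt{c/2}$ matches (a). Below, $C$ denotes absolute constants whose values may change.

## III. Spectral properties of the Jacobian

### A. The inverse network and the moments

For $1\le i,j\le L$, write $v_i=M_{i0}$, $u_j=M_{L+1,j}$ and $A_{ij}=M_{ij}$. With $X=\operatorname{diag}(X_1,\dots,X_L)$,

$$J=1+u^T(1-XA)^{-1}Xv .$$

Solving for the input in terms of the output gives a network with loops. Its wiring $M'$ is

$$M'_{ij}=B_{ij}:=A_{ij}-v_iu_j,\qquad M'_{i0}=v_i,\qquad M'_{L+1,j}=-u_j,\qquad M'_{L+1,0}=1 .$$

Note that $B_{ij}=-v_iu_j$ whenever $i\le j$. The entries below the diagonal can be chosen freely, and in a ResNet they vanish.

**Lemma 2.** *If $J$ is invertible, then $\|(XB)^k\|$ decays geometrically and $J^{-1}=1-\sum_{k\ge0}u^T(XB)^kXv$.*

Give a step $j\to i$ the weight $M_{ij}^2$, and give a path the product of the weights of its steps. Let $\alpha_i$ be the total weight of the paths from $0$ to $i$, and $\beta_j$ that of the paths from $j$ to $L+1$. Then

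$$\alpha_0=\beta_{L+1}=1,\qquad \alpha_i=\sum_jM_{ij}^2\alpha_j,\qquad \beta_j=\sum_i\beta_iM_{ij}^2 .\tag{3}$$

Define $\alpha',\beta'$ from $M'$ in the same way, and put $P_\pm=m_{\pm2}/m_{\pm1}^2\ge1$.

**Lemma 3.** *Suppose $J$ is invertible. Then all these weights are finite, $\alpha_i=|Z_i\Omega|^2$ and $\alpha_i'=|Z_iJ^{-1}\Omega|^2$ for $1\le i\le L$, and $m_1=\alpha_{L+1}$, $m_{-1}=\alpha'_{L+1}$. The matrices*

$$H_{ij}=M_{ij}\sqrt{\beta_i\alpha_j/m_1},\qquad H'_{ij}=M'_{ij}\sqrt{\beta'_i\alpha'_j/m_{-1}}$$

*satisfy $\operatorname{Tr}(HH^T)^2\le P_+$ and $\operatorname{Tr}(H'H'^T)^2\le P_-$.*

Both lemmas are proved in Appendix B.

### B. A bound on the edges

The edges are controlled by weights that satisfy (3) with some room to spare.

**Lemma 4.** *Let $0<\varepsilon<1$ and $\Lambda=\max_j\|D_j\|_\infty$. Suppose that positive numbers $\theta_0,\dots,\theta_L$ and $\tilde\theta_1,\dots,\tilde\theta_{L+1}$ satisfy*

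$$\sum_jM_{ij}^2\theta_j\le(1-\varepsilon)\theta_i,\qquad \sum_k\tilde\theta_kM_{ki}^2\le(1-\varepsilon)\tilde\theta_i\qquad(1\le i\le L).$$

*Suppose also that $K_0=(\tilde\theta_i^{1/2}M_{ij}\theta_j^{1/2})$ satisfies $\Lambda^2\|K_0\|^2\le\varepsilon$. Then $\|J\|^2\le1/(\theta_0\tilde\theta_{L+1})$. If the hypotheses hold for $M'$ instead, then $J$ is invertible and the bound holds for $\|J^{-1}\|^2$.*

*Proof.* Fix $\eta\in\mathcal F$. Put $y_0=\eta$, $z_i=Z_i\eta$ and $y_i=w_iz_i$. With $D_0=1$ we have $z_i=\sum_jM_{ij}D_jy_j$. The random matrix $K=K_0\operatorname{diag}(D_j)$ satisfies $\|K\|^2\le\varepsilon$. Set $Y_j=y_j/\sqrt{\theta_j}$ and

$$Q=\sum_{j=0}^L\frac{|y_j|^2}{\theta_j}-\sum_{i=1}^{L+1}\tilde\theta_i|z_i|^2=\langle Y,(1-K^TK)Y\rangle .$$

This form is positive and acts only on the first tensor factor. Hence $Q\ge\sum_i(Q_{e_i}+Q_{f_i})$, where $Q_e$ is its value on the component of $Y$ with first letter $e$.

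The hypotheses and $\mathbb ED_j^2=1$ give

$$\mathbb E[(1-K^TK)^{-1}]_{ii}\le1+\theta_i\tilde\theta_i,\qquad \mathbb E[K(1-K^TK)^{-1}K^T]_{ii}\le\theta_i\tilde\theta_i .$$

The operators $E_i^*$ and $F_i^*$ select the components with first letter $e_i$ and $f_i$, and take the expectation of the first factor. By Cauchy–Schwarz,

$$|E_i^*y_i|^2\le\theta_i(1+\theta_i\tilde\theta_i)\,Q_{e_i},\qquad |F_i^*z_i|^2\le\theta_i\,Q_{f_i}.$$

Expanding $|y_i-E_iz_i|^2=|F_i^*z_i|^2$, we obtain

$$|y_i|^2-\theta_i\tilde\theta_i|z_i|^2=|F_i^*z_i|^2+2\operatorname{Re}\langle E_i^*y_i,z_i\rangle-(1+\theta_i\tilde\theta_i)|z_i|^2\le\theta_i(Q_{f_i}+Q_{e_i}).$$

Divide by $\theta_i$, sum over $1\le i\le L$ and subtract from $Q$. What remains is $\tilde\theta_{L+1}|z_{L+1}|^2\le|y_0|^2/\theta_0$, which is the first claim.

For $M'$, keep $y_i$ and $z_i$ for $1\le i\le L$, and take $y_0=J\eta$ and $z_{L+1}=\eta$. Then $z_i=\sum_jM'_{ij}D_jy_j$, and the same argument bounds $J$ from below. In an algebra with a faithful trace this implies invertibility. ∎

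## IV. Harmonic skip connections

### A. Translation-invariant wirings

Take $u_j=v_j=\sqrt\gamma$ and $A_{ij}=\gamma+b_{i-j}$ for $i>j$. Then $B_{ij}=b_{i-j}$ for $i>j$, and $B_{ij}=-\gamma$ otherwise. Define

$$\Phi_+(\lambda)=\sum_{r\ge1}(\gamma+b_r)^2e^{-\lambda r},\qquad \Phi_-(\mu)=\frac{\gamma^2}{1-e^{-\mu}}+\sum_{r\ge1}b_r^2e^{\mu r}.$$

These functions govern the growth of $J$ and $J^{-1}$ with depth. The extra connections $b_r$ enter $\Phi_+$ at first order and $\Phi_-$ only at second order. This asymmetry is the source of the improvement.

**Lemma 5.** *Let $\lambda,\mu>0$. Suppose that $\Phi_+(\lambda)=1$, $\Phi_-(\mu)\le1-1/(2L)$ and $\gamma L\ge1$. Put*

$$R=2+\sum_r|\gamma+b_r|e^{-\lambda r/2}+\sum_r|b_r|e^{\mu r/2}+\frac{\gamma}{1-e^{-\mu/2}} .$$

*Then*

$$\kappa\le C\Lambda^2R^2\gamma^2L^3e^{(\lambda+\mu)L/2}.\tag{4}$$

*The bound persists if the columns $j\ge1$ of $M$ are multiplied by a common factor in $(0,1]$.*

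*Proof.* Let $\varepsilon=1/(4L)$, $\vartheta=\varepsilon/(\Lambda R)^2$ and $\lambda'=\lambda+1/L$. Use the following weights, where $1\le j\le L$.

| Wiring | $\theta_0$ | $\theta_j$ | $\tilde\theta_j$ | $\tilde\theta_{L+1}$ |
|---|---|---|---|---|
| $M$ | $\varepsilon/\gamma$ | $e^{\lambda'j}$ | $\vartheta e^{-\lambda'j}$ | $\vartheta e^{-\lambda'L}\varepsilon/\gamma$ |
| $M'$ | $e^{-\mu L}\varepsilon/\gamma$ | $e^{-\mu j}$ | $\vartheta e^{\mu j}$ | $\vartheta\varepsilon/\gamma$ |

In each sum of Lemma 4, the interior terms contribute a fraction at most $\Phi_+(\lambda')$ or $\Phi_-(\mu)$, and both are at most $1-2\varepsilon$. The boundary term contributes a fraction at most $\varepsilon$.

The interior of $K_0/\sqrt\vartheta$ is a Toeplitz matrix of norm at most $R-2$. The boundary row and column have norm at most $\sqrt{\varepsilon L}=1/2$, and the corner entry is at most $1$. Hence $\Lambda^2\|K_0\|^2\le\varepsilon$, and Lemma 4 gives (4).

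Scaling the columns $j\ge1$ of $M$ scales those of $M'$ by the same factor. This preserves the hypotheses of Lemma 4. ∎

When $\Phi_+(\lambda)=1$, the numbers $p_r=(\gamma+b_r)^2e^{-\lambda r}$ form a probability law. Let $\mathcal N(k)$ be the probability that the renewal process with these steps, started at $0$, visits $k$. Summing the weights of all paths gives

$$m_1=1+\gamma^2\sum_{k=0}^{L-1}(L-k)e^{\lambda k}\mathcal N(k).\tag{5}$$

### B. Proof of Theorem 1(b)

Put $\delta=e^{-\ell}$, $\mu=\delta/(\ell-2)$ and $\lambda=\delta-\mu\ge2\delta/3$. Choose

$$b_r=\frac{\gamma}{e^{\delta r}-1},\qquad\text{that is,}\qquad A_{ij}=\frac{\gamma}{1-e^{-\delta(i-j)}},$$

with $\gamma$ fixed by $\Phi_+(\lambda)=1$. The inequalities $1/x\le(1-e^{-x})^{-1}\le1+1/x$ give

$$\delta^2/4\le\gamma^2\le2\delta^2,\qquad R\le C\ell,\qquad \bar p:=\sum_r rp_r\le C\ell .$$

In particular, $b_r$ is of order $1/r$ for $r\le1/\delta$.

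*The inverse.* Since $\lambda+\mu=\delta$, the leading singularities of the two series cancel:

$$\Phi_+(\lambda)-\Phi_-(\mu)=\gamma^2\Big[\sum_{r\ge1}\frac{e^{-\lambda r}}{1-e^{-\delta r}}-\frac1{1-e^{-\mu}}\Big]\ge\gamma^2\Big[\frac\ell\delta-1-\frac{\ell-2}\delta\Big]\ge\frac\delta4 .$$

Here we used $\sum_re^{-\delta r}/r\ge\ell$. Lemma 5 therefore applies whenever $\delta L\ge8$, which we assume.

*The gain.* We have $p_{r+1}\le e^{-\lambda}p_r$, so the mean overshoot of the renewal process over any level is at most $(1-e^{-\lambda})^{-1}\le2/\delta$. Let $k_0=\lceil3/\delta\rceil$. By Wald's identity, the expected number of visits to $(L-2k_0,L-k_0]$ is at least $(k_0-2/\delta)/\bar p\ge1/(\delta\bar p)$. Thus (5) gives

$$m_1\ge\frac{\gamma^2k_0e^{\lambda(L-2k_0)}}{\delta\bar p}\ge\frac{e^{\lambda L}}{C_1\ell}$$

for an absolute constant $C_1\ge1$.

Let $L$ be the least integer with $\lambda L\ge c+\ln(C_1\ell)$. Then $8\le\delta L\le Cc$ and $m_1\ge e^c$. Scale the columns $j\ge1$ down until $m_1=e^c$. Since $\mu/\lambda=1/(\ell-3)$ and $\gamma^2L^3\le Cc^3e^\ell$, the stated bound follows from (4).

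*The activation function.* It remains to realize this wiring with a given $\phi$. Take zero biases, put $a_{i0}=M_{i0}$, and proceed layer by layer. The limiting mean square of $\boldsymbol z^l$ is positive. For $l=1$ this holds by assumption, and for $l>1$ it holds because $a_{l,l-1}\ne0$ and $\boldsymbol y^{l-1}$ has positive conditional variance. Choose $\sigma_l$ so that $q^l=1$, and then set $a_{il}=M_{il}/(\sigma_l\sqrt{\chi_l})$ for $i>l$. ∎

## V. The lower bound

Assume that $J$ is invertible, and put $g=\ln m_{-1}\ge0$. The construction keeps $g$ much smaller than $c$. The next inequality shows that this forces a large normalized second moment at both ends of the spectrum.

**Proposition 1.** *Let $P$ be either $P_+$ or $P_-$. If $c\ge c_0$, $g\le c$ and $\ln P\le c$, then*

$$c\le(g+1)(\ln P+26\ln c).$$

### A. A clock set by the inverse network

Discard the layers with $Z_i=0$, so that all $\alpha_i$ and $\alpha_i'$ are positive. Define

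$$\nu_j=u_j^2\alpha'_j,\qquad S_i=1+\sum_{j=i}^L\nu_j,\qquad s_i=\ln\frac{S_1}{S_i},\qquad \Delta_j=s_{j+1}-s_j .$$

Since $S_1=m_{-1}$, the clock $s_i$ runs from $0$ to $g$. Write $\Delta(U)=\sum_{j\in U}\Delta_j$. For $1\le i,j\le L$, put

$$h'_{ij}=B_{ij}\sqrt{\alpha_j'/\alpha_i'},\qquad r_{ij}=v_iu_j\sqrt{\alpha_j'/\alpha_i'},\qquad \pi_i=\frac{v_i^2S_i}{\alpha_i'},\qquad t_i=\ln\frac{\alpha_i}{\alpha_i'} .$$

Then $r_{ij}^2=\pi_i\nu_j/S_i$, and $h'_{ij}=-r_{ij}$ for $j\ge i$. The recursions for $\alpha'$ and $\alpha$ become

$$\sum_{1\le j<i}h_{ij}'^2=1-\pi_i,\qquad e^{t_i}=\frac{\pi_i}{S_i}+\sum_{1\le j<i}(h'_{ij}+r_{ij})^2e^{t_j},\qquad m_1=1+\sum_j\nu_je^{t_j}.\tag{6}$$

The following lemma controls connections that are long in clock time.

**Lemma 6.** *Fix $i$, a set $U$ of layers, $\lambda>0$ and $0<\delta\le1$. Suppose that $x_j\ge s_i-s_j+\delta+\lambda\Delta(U\cap[j,i))$ for all $j$ in a subset of $U\cap[1,i)$. Then, summing over that subset,*

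$$\sum_j\big[(h'_{ij}+r_{ij})^2e^{-x_j}-h_{ij}'^2\big]_+\le\pi_i\frac{\ln(2/\delta)}\lambda .$$

*Proof.* The maximum of $(h+r)^2e^{-x}-h^2$ over $h$ is $r^2/(e^x-1)$. Also $r_{ij}^2\le\pi_i\Delta_je^{s_i-s_j}$, because $\nu_j/S_j=1-e^{-\Delta_j}$. Hence the sum is at most

$$\pi_i\sum_{j\in U,\,j<i}\frac{\Delta_j}{e^{\delta+\lambda\Delta(U\cap[j,i))}-1}\le\pi_i\int_0^\infty\frac{dx}{e^{\delta+\lambda x}-1}\le\pi_i\frac{\ln(2/\delta)}\lambda .\qquad∎$$

Short connections are treated in blocks. For a scale $\delta\le1/4$ and integers $b\ge0$, define the sets of layers

$$I_b=\{i:b\delta\le s_i<(b+1)\delta\},\qquad V_b=\{j:(b-1)\delta\le s_j,\ s_{j+1}\le(b+1)\delta\}.$$

For $i\in I_b$, call a layer $j<i$ *near* if $j\in V_b$, and *far* otherwise. Far layers satisfy $s_i-s_j>\delta$.

For $i\in I_b$ we have $\sum_{j\in V_b}\nu_j/S_i\le e^{2\delta}-1\le3\delta$. The matrix $(r_{ij})$ has rank one. So for any numbers $|\vartheta_j|\le1$ there is a vector $\omega_b$, supported on $V_b$ and with $|\omega_b|\le1$, such that

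$$(r_{ij}\vartheta_j)_{j\in V_b}=k_i\,\omega_b,\qquad k_i^2\le3\delta\pi_i\qquad(i\in I_b).\tag{7}$$

Let $H_b$ and $H'_b$ consist of the rows of $H$ and $H'$ in $I_b$. There are at most $(g+1)/\delta$ nonempty blocks. Lemma 3 and Cauchy–Schwarz give

$$\sum_b\|H_b\|^2\le\sqrt{(g+1)P_+/\delta},\qquad \sum_b\|H'_b\|^2\le\sqrt{(g+1)P_-/\delta}.\tag{8}$$

From now on $c$ is large, and

$$\varepsilon=\frac1c,\qquad \delta=\frac{c^{-24}}{P},\qquad \lambda=\frac{\ln(2/\delta)}{1-4\varepsilon},\qquad T(s)=\ln c+(\lambda+2)s,\qquad T_i=T(s_i).$$

For both choices of $P$ we will prove

$$c\le1+\ln\Big(1+\sum_j\nu_je^{T_j}\Big).\tag{9}$$

This implies Proposition 1. Indeed, the right side is at most $1+\ln c+(\lambda+3)g$, and $\lambda\le\ln P+25\ln c$.

### B. The upper edge

Let $P=P_+$. Put $d_0=0$ and $d_i=t_i-T_i$. For $1\le i\le L$, define vectors $h_i$ and $\hat h_i$ by

$$h_{ij}=M_{ij}\sqrt{\alpha_j/\alpha_i},\qquad \hat h_{ij}=h_{ij}e^{(d_i-d_j)/2}\qquad(0\le j\le L).$$

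Then $|h_i|=1$ and $\hat h_{i0}^2\le\varepsilon\pi_i$. For $1\le j<i$ we have $\hat h_{ij}=(h'_{ij}+r_{ij})e^{(T_j-T_i)/2}$.

By Lemma 6, the sum of $\hat h_{ij}^2-h_{ij}'^2$ over far $j$ is at most $(1-4\varepsilon)\pi_i$. For near $j$,

$$\hat h_{ij}^2-h_{ij}'^2\le2\hat h_{ij}r_{ij}e^{(T_j-T_i)/2}.$$

We have $e^{T_j-T(b\delta)}\le2$ on $V_b$ and $T_i\ge T(b\delta)$ on $I_b$. Hence (6) and (7) give, for $i\in I_b$,

$$|\hat h_i|^2-1\le-3\varepsilon\pi_i+2\sqrt{6\delta\pi_i}\,|\hat h_i\cdot\omega_b|\le\frac{2\delta}\varepsilon(\hat h_i\cdot\omega_b)^2\le\frac{4\delta}\varepsilon(h_i\cdot\omega_b)^2+|\hat h_i-h_i|^2 .$$

On the other hand,

$$|\hat h_i|^2-1-|\hat h_i-h_i|^2=2\sum_jh_{ij}^2\big(e^{(d_i-d_j)/2}-1\big)\ge\sum_jh_{ij}^2(d_i-d_j).$$

Combine the two inequalities, multiply by $\alpha_i\beta_i/m_1$ and sum over $i$. By (3), the numbers $H_{ij}^2$ form a unit flow from $0$ to $L+1$, so the differences $d_i-d_j$ telescope. With (8) we obtain

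$$\sum_jH_{L+1,j}^2\,d_j\le\frac{4\delta}\varepsilon\sum_b\|H_b\|^2\le4c\sqrt{(g+1)c^{-24}}\le1 .$$

Jensen's inequality now gives

$$e^{-1}\le\sum_jH_{L+1,j}^2e^{-d_j}=\frac{1+\sum_j\nu_je^{T_j}}{m_1},$$

which is (9).

### C. The lower edge

Let $P=P_-$. The paths that dominate $m_1$ may be rare in the inverse network, so here we prove a pointwise bound. With $U_0=\{j:\nu_j>0\}$, we claim that

$$t_j\le T_j+\varepsilon\qquad(j\in U_0).\tag{10}$$

By (6), this implies (9).

Put $\delta_k=2^{-16k}\delta$ and $\eta_k=2^{-k}\varepsilon/8\ge\delta_k$. Put $\lambda_0=\lambda$, and $\lambda_k=2^k\ln(2/\delta_k)/\varepsilon$ for $k\ge1$. Then

$$\sum_{k\ge0}\frac{\ln(2/\delta_k)}{\lambda_k}=1-3\varepsilon .$$

Starting from $T^0_i=T_i$, define

$$U_{k+1}=\{j\in U_k:t_j>T_j^k+\eta_k\},\qquad T_i^{k+1}=T_i^k+2\eta_k+\lambda_{k+1}\Delta(U_{k+1}\cap[1,i)).$$

The barriers $T_i^k$ are nondecreasing in both $i$ and $k$.

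We prove (10) by induction over the layers. Fix $l\in U_0$ and assume (10) for $j<l$. Fix $k$, use blocks at scale $\delta_k$, and let $\psi_i=(e^{t_i-T_i^k}-1)_+$.

*Step 1: an inequality for each layer.* For $i\le l$, equation (6) gives

$$e^{t_i-T_i^k}-1\le(\varepsilon-1)\pi_i+\sum_{1\le j<i}\big[(h'_{ij}+r_{ij})^2e^{t_j-T_i^k}-h_{ij}'^2\big].$$

There are four kinds of terms.

1. If $j\notin U_0$, then $r_{ij}=0$ and the term is at most $h_{ij}'^2\psi_j$.
2. If $j\in U_p\setminus U_{p+1}$ with $p<k$, then $T_i^k-t_j\ge T_i^p-T_j^p+\eta_p$. By Lemma 6, these terms sum to at most $\pi_i\ln(2/\delta_p)/\lambda_p$.
3. If $j\in U_k$ is far, the term is at most
$$h_{ij}'^2\psi_j+(1+\psi_j)\big[(h'_{ij}+r_{ij})^2e^{T_j^k-T_i^k}-h_{ij}'^2\big].$$
The induction hypothesis gives $1+\psi_j\le e^\varepsilon$. By Lemma 6, the second parts sum to at most $e^\varepsilon\pi_i\ln(2/\delta_k)/\lambda_k$.
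4. If $j\in U_k$ is near, the term is at most $h_{ij}'^2\psi_j+(2h'_{ij}r_{ij}+r_{ij}^2)e^{t_j-T_i^k}$.

The total coefficient of $\pi_i$ is at most $\varepsilon-1+e^\varepsilon(1-3\varepsilon)\le0$.

For the fourth kind, apply (7) with $\vartheta_j=\frac12e^{t_j-T(b\delta_k)}$ when $j\in U_k$ and $j<l$, and with $\vartheta_j=0$ otherwise. By the induction hypothesis these numbers are at most $1$ on $V_b$. Complete the sum of $h'_{ij}r_{ij}\vartheta_j$ to all of $V_b$, using $h'_{ij}=-r_{ij}$ for $j\ge i$. The result is

$$\psi_i\le\sum_{1\le j<i}h_{ij}'^2\psi_j+\zeta_i,\qquad \zeta_i=4\sqrt{3\delta_k\pi_i}\,|h'_i\cdot\omega_b|+12\delta_k\pi_i\qquad(i\in I_b,\ i\le l).\tag{11}$$

*Step 2: summation.* Define weights backwards from $l$ by

$$\varrho_j=\Delta_j+\sum_{j<i\le l}\varrho_ih_{ij}'^2 .$$

By (6), $\sum_i\varrho_i\pi_i\le g$. By (11), $\sum_{j\le l}\Delta_j\psi_j\le\sum_i\varrho_i\zeta_i$.

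We compare $\varrho_j$ with $\rho'_j=\alpha'_j\beta'_j/m_{-1}$. Put $\tilde S_j=1+\sum_{i\le j}\beta_i'v_i^2$. The recursion for $\beta'$ reads

$$\rho_j'=\frac{\nu_j\tilde S_j}{m_{-1}}+\sum_{j<i\le L}\rho_i'h_{ij}'^2 .$$

Every path from $0$ to $L+1$ in the inverse network has a step from $\{0\}\cup(j,L]$ to $[1,j]\cup\{L+1\}$. The total weight of paths with one such step marked is $\tilde S_jS_{j+1}$. Hence $m_{-1}\le\tilde S_jS_{j+1}$, and the first term above is at least $\nu_j/S_{j+1}\ge\Delta_j$. By backward induction, $\varrho_j\le\rho_j'$.

Since $H'_{ij}=\sqrt{\rho_i'}\,h'_{ij}$, Cauchy–Schwarz and (8) yield

$$\sum_{j\le l}\Delta_j\psi_j\le4\sqrt{3\delta_kg}\,\Big(\frac{(g+1)P_-}{\delta_k}\Big)^{1/4}+12\delta_kg\le40\,c^{-5}16^{-k}.$$

*Step 3: closing the induction.* On $U_{k+1}$ we have $\psi_j>\eta_k$, so

$$\Delta(U_{k+1}\cap[1,l])\le320\,c^{-4}8^{-k}.$$

For large $c$ we also have $\lambda_{k+1}\le2^{k+2}(k+1)c^2$. Therefore

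$$\sum_{k\ge0}\lambda_{k+1}\Delta(U_{k+1}\cap[1,l])\le2300\,c^{-2}\le\varepsilon/2 .$$

Because $\Delta_l>0$, the layer $l$ cannot belong to every $U_k$. If $l\in U_k\setminus U_{k+1}$, then

$$t_l\le T_l^k+\eta_k\le T_l+2\sum_p\eta_p+\varepsilon/2=T_l+\varepsilon .$$

This proves (10), and with it Proposition 1. ∎

### D. Proof of Theorem 1(a)

Since $\|J^{\pm1}\|^2\ge m_{\pm2}/m_{\pm1}$,

$$2\ln\kappa\ge c+g+\ln P_++\ln P_- .$$

All four terms are nonnegative, so $\ln\kappa\ge c/2$.

Let $c\ge c_0$. If one of the last three terms exceeds $c$, then $\ln\kappa>c$ and we are done. Otherwise Proposition 1 gives

$$2\ln\kappa\ge c+g+\frac{2c}{g+1}-52\ln c\ge c+2\sqrt{2c}-1-52\ln c .$$

For the remaining bound, let $J(t)$ be obtained by replacing $X$ with $tX$. By Lemma 2 it is invertible for $0\le t\le1$. Moreover,

$$\frac{d}{dt}\tau\big(\ln J(t)^*J(t)\big)=2\operatorname{Re}\tau\big(J(t)^{-1}\dot J(t)\big)=0,$$

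because $J^{-1}\dot J$ is a series of non-constant monomials in the $X_j$. Thus the law of $\ln J^*J$ has mean zero and lies in an interval of length $2\ln\kappa$. Hoeffding's lemma gives $c\le(2\ln\kappa)^2/8$, that is, $\ln\kappa\ge\sqrt{2c}$. ∎

## VI. Comment on hyper-connections

The harmonic wiring keeps the outputs of all earlier layers, whereas hyper-connections [8] keep only $n$ streams. Suppose that $b_r$ is a sum of $n-1$ geometric sequences. Then the wiring of Section IV A needs one ordinary residual stream, which carries the input and output, and $n-1$ exponential moving averages of the layer outputs. We call this an $n$-stream network.

**Proposition 2.** *Let $n\ge2$, let $\phi$ be non-constant and Lipschitz, and let*

$$\alpha>\frac{1+\sqrt{4(n-1)^2+1}-2(n-1)}2 .$$

*For all large $c$ there is an $n$-stream network with activation $\phi$, effective cumulant $c$, depth $O(c)$ and $\kappa\le e^{\alpha c}$.*

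The threshold is $(\sqrt5-1)/2\approx0.618$ for two streams and about $0.541$ for four.

*Proof.* Take $b_r$ proportional to $\sum_{a=1}^{n-1}x^a(1-x^a)^{r-1}$, normalized by $\sum b_r^2=1$. Summing the geometric series shows that

$$G:=\frac{(\sum b_r)^2}{\sum rb_r^2}\longrightarrow4(n-1)\qquad(x\downarrow0).$$

Fix $x$. Choose $\lambda_0,\mu_0>0$ with $\lambda_0+\mu_0=1$ and $0<d:=1/\mu_0-1/\lambda_0<G$. Put $\gamma=\delta\sum b_r/d$, $\lambda=\delta\lambda_0$ and $\mu=\delta\mu_0$. As $\delta\to0$,

$$\Phi_+(\lambda)-\Phi_-(\mu)=\delta\Big[\frac{(\sum b_r)^2}{d}-\sum rb_r^2\Big]+O(\delta^2).$$

Fix $\delta$ so small that this is positive and $R$ is finite. Rescale $\gamma$ and $b$ by a common factor so that $\Phi_+(\lambda)=1>\Phi_-(\mu)$.

By (5) and the renewal theorem, $\ln m_1\ge\lambda L-O(1)$. Choose $L$, scale the columns and realize the wiring as in Section IV B. Lemma 5 then gives

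$$\ln\kappa\le\frac c2\Big(1+\frac{\mu_0}{\lambda_0}\Big)+O(\ln c).$$

Finally, $d=\lambda_0/\mu_0-\mu_0/\lambda_0$. Taking $d$ close to $4(n-1)$ gives the stated threshold. ∎

## VII. Synopsis and discussion

The edges of the universal law in [3] are specific to the ResNet wiring. Over all scalar wirings with independent Gaussian weights, the best value of $\ln\kappa$ at large $c$ is $c/2+\sqrt{2c}+O(\ln c)$. This optimum is again universal, since the activation function enters only the error term.

Like (1), our condition number describes the limiting spectrum and does not see $o(N)$ outliers. Outliers can only increase the condition number of the finite matrix, so this restriction concerns the constructions alone. We make no claim about training.

The Gaussian assumption cannot simply be dropped from the lower bound. For a Haar orthogonal matrix $O$ and $t>1$, the Jacobian $1+tO$ has $c=\ln(1+t^2)$ and $\kappa=(t+1)/(t-1)$.

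Two questions remain open. We do not know whether the exponents of Proposition 2 are optimal for a fixed number of streams. We also do not know the exact optimum at small $c$. There $\ln\kappa_{\rm Res}\sim2\sqrt{2c}$, so Theorem 1(a) again leaves room for at most a factor of two.

## Appendix A: The wide limit

*Proof of Lemma 1.* Given the earlier layers, the pre-activations of layer $l$ are independent centered Gaussians with variance $\sigma_l^2|\boldsymbol z^l|^2/N+\sigma_{b,l}^2$. By induction and the law of large numbers, the empirical means and normalized inner products of the vectors $\boldsymbol y^k$ converge in probability. Hence these variances converge to limits $q^l$. Gaussian laws are continuous in total variation at positive variance. So the joint empirical moments of the normalized derivatives converge to those of the independent variables $D_l$.

Let $\Pi_l$ project onto $\boldsymbol z^l$, and let $\tilde{\boldsymbol W}^l$ be an independent copy of $\boldsymbol W^l$. The matrices

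$$\hat{\boldsymbol W}^l=\boldsymbol W^l(1-\Pi_l)+\tilde{\boldsymbol W}^l\Pi_l$$

have the joint law of the original weights and are independent of all pre-activations. Replace each $\boldsymbol W^l$ by $\hat{\boldsymbol W}^l$ in the formula for the Jacobian, keeping the derivatives fixed. This changes the Jacobian by a matrix of rank at most $L$, which does not affect the limiting law.

Independent Gaussian matrices converge in $*$-moments to a circular family, free from any independent family of uniformly bounded matrices with convergent joint moments [17]. Applying this to the diagonal matrices of derivatives proves the lemma. ∎

## Appendix B: The inverse and the moments

*Proof of Lemma 2.* The operator $XA$ is nilpotent, and $1-XB=1-XA+Xvu^T$. By the Woodbury identity, $1-XB$ is invertible and

$$J^{-1}=1-u^T(1-XB)^{-1}Xv .$$

Let $\mathcal H\subset\mathcal F$ be the closed span of the tensors with no letter $f_j$. It is invariant under every $X_j$. Cutting a tensor at its last letter $f_j$ identifies $\mathcal H^\perp$ with $\mathcal F\otimes\mathbb C^L\otimes\mathcal H$, and the compression of $X_j$ to this space is $X_j\otimes1\otimes1$. The compression of $1-XB$ is therefore injective. It follows that $(1-XB)^{-1}$ preserves $\mathcal H^L$.

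For $|z|=1$, let $U_z$ multiply each letter $e_j$ by $z$ and each letter $f_j$ by $\bar z$. Then $U_zX_jU_z^*=zX_j$. So $(1-zXB)^{-1}$ exists near the unit circle and has a Laurent series $\sum_kR_kz^k$ with geometrically decaying coefficients. For $a\in\mathbb C^L$,

$$(1-zXB)^{-1}(a\otimes\Omega)=U_z(1-XB)^{-1}(a\otimes\Omega).$$

The right side contains no negative powers of $z$, because $U_z$ acts there on a vector in $\mathcal H^L$. Faithfulness of $\tau$ gives $R_k=0$ for $k<0$. Comparing coefficients then gives $R_k=(XB)^k$ for $k\ge0$. ∎

*Proof of Lemma 3.* For a word $a=a_1\cdots a_k$, write $X_a=X_{a_1}\cdots X_{a_k}$. The vectors $X_a\Omega$ are orthonormal. The operators $Z_i$ are sums over paths of $M$. By Lemma 2, the operators $Z_iJ^{-1}$ with $i\le L$ are the corresponding sums for $M'$, and all sums over paths of $M'$ converge. This gives the statements about the weights and about $m_{\pm1}$.

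Put $\zeta_{a,b}=F_{a_k}D_{a_k}\cdots F_{a_1}D_{a_1}X_b\Omega$. These vectors are orthogonal, since their sequences of letters differ. Their squared norms are $\mathbb E[D_{a_1}^2D_{b_1}^2]\ge1$, or $1$ if either word is empty. From $X_j^*=(E_j^*+F_j)D_j$ we get

$$X_a^*X_b\Omega=\sum_{a=pa',\ b=pb'}\zeta_{a',b'} .$$

Write $J=\sum_ax_aX_a$ and $\Gamma=(x_{pa})_{p,a}$. Then

$$m_2=|J^*J\Omega|^2\ge\sum_{a,b}\Big(\sum_px_{pa}x_{pb}\Big)^2=\operatorname{Tr}(\Gamma^T\Gamma)^2 .$$

Let $i$ be the last letter of $p$, or $L+1$ if $p$ is empty. Let $j$ be the first letter of $a$, or $0$ if $a$ is empty. Then $x_{pa}$ is $M_{ij}$ times a factor depending on $p$ and a factor depending on $a$. For fixed $i$ and $j$, the squares of these factors sum to $\beta_i$ and $\alpha_j$. Hence $\Gamma$ has the same nonzero singular values as $\sqrt{m_1}H$.

The same proof applies to $J^{-1}$. Truncate its series by degree and pass to the limit using Lemma 2 and Fatou's lemma. ∎

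## Appendix C: Improvement at every effective cumulant

**Proposition 3.** *For linear activation and every $c>0$, some network (2) has effective cumulant $c$ and $\kappa<\kappa_{\rm Res}(c)$.*

*Proof.* Compose $n$ independent blocks with limiting Jacobian

$$Y=1+\epsilon(w_1+w_2+w_2w_1),\qquad n\ln(1+3\epsilon^2)=c .$$

For $a=Y^*Y-1$, up to errors $O(\epsilon^4)$,

$$\tau(a)=3\epsilon^2,\qquad\tau(a^2)=6\epsilon^2+4\epsilon^3,\qquad\tau(a^3)=6\epsilon^3 .$$

The $S$-transform $S_1$ of $1+a$ solves $\tau\big(x(1-zx)^{-1}\big)=0$, where $x=S_1(z)(1+a)-1$. By the implicit function theorem, for small $\epsilon$ it is analytic on any fixed disc, with

$$\ln S_1(z)=-\tau(a)-z\tau(a^2)-z^2\tau(a^3)+O(\epsilon^4).$$

The blocks are free, so the $S$-transform of $J^*J$ satisfies

$$\ln S(z)=-c(1+2z)-\tfrac23c\,\epsilon\,z(2+3z)+O(\epsilon^2).$$

The function $zS(z)/(1+z)$ is the local inverse of $\sum_{k\ge1}m_kx^k$. That series therefore continues analytically along the positive axis up to the first critical value. By Pringsheim's theorem, $\|J\|^2$ is at most $(1+z)/(zS(z))$ at the first positive critical point. The same holds for $J^{-1}$, whose $S$-transform is $1/S(-1-z)$ [18].

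At $\epsilon=0$ both critical points are nondegenerate and equal to the positive root $z_*$ of $2cz(1+z)=1$. Both bounds then equal $\kappa_{\rm Res}(c)$. Expanding them to first order gives

$$\ln\frac{\kappa}{\kappa_{\rm Res}(c)}\le\frac{c\epsilon}3\big[z_*(2+3z_*)-(1+z_*)(1+3z_*)\big]+O(\epsilon^2)=-\frac\epsilon3\sqrt{c(c+2)}+O(\epsilon^2).$$

This is negative for large $n$. ∎
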